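# CERTIFYING REUSE FROM LOCAL INTERVENTIONS WHEN OUTCOMES HAVE SMALL TRIGGERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small tests determine the value of a large combination of components when that value is a low degree polynomial. Low degree can fail, however, as soon as several causes spoil the same task. We study a model that bounds the size of the causes instead. The outcome of a task changes when the context contains any member of an unknown family of triggers, each with at most $h$ components. The evaluator sees only independent rewards on random tasks. For a target with $k$ components and a margin $\Delta$ with $16\le\log(1/\Delta)\le k$, tests of size $m_*=k^{h/(h+1)}\log^{1/(h+1)}(1/\Delta)$ are necessary and sufficient, up to absolute constants. For fixed $h$ and confidence, $\Delta\to0$, and tests of size $m_*\ll m<k$, the optimal number of observations is $\Delta^{-(1+o(1))\pi/\arcsin(a/(2-a))}$, where $a=(m/k)^h$. In the same range of margins and at fixed confidence, certifying all combinations of at most $k$ out of $d$ components costs $(ed/k)^{\Theta(m_*)}$ observations, even when tests of any size are allowed. The case $h=1$ contains the approximate inclusion–exclusion problem of Linial and Nisan. Higher orders rest on a sharp inequality: the probability that a random context contains no trigger has modulus at most one at complex inclusion probabilities throughout the principal lobe of $|1-z^h|\le1$.

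## 1 INTRODUCTION

A library of skills, tools, or memories has too many combinations to evaluate one by one. Anonymous (2026) asks when tests on small combinations can certify a decision about a large one. That work shows that some structural assumption is unavoidable. It then assumes that the relevant contrasts are polynomials of degree $h$ in the component indicators, and determines the cost of extrapolating from tests of size $h$. It leaves open whether actual behavior has this form.

There is a basic reason to doubt it. A polynomial model adds the effects of small groups, whereas a task that is broken by two conflicts is lost only once. Even if each component independently breaks a task with probability $1-x\in(0,1)$, the success rate $x^{|T|}$ in context $T$ has nonzero interactions of every order. It is more natural to assume that each change in outcome has a small cause, such as two tools with clashing names, and to allow any number of overlapping causes. The question is whether this assumption supports local certification, and at what cost.

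For causes of size one, the failure rate is the probability of a union of events, and Linial and Nisan (1990) showed that tests of size about $\sqrt k$ are needed and suffice. Their argument reduces each task to one number, the count of harmful components. For causes of size two or more, a task is an arbitrary hypergraph and no such reduction is available. We replace it with an inequality in the complex plane. Include each component at random with probability $z$, and continue the success rate to complex $z$. We prove that the result is bounded, for every hypergraph, on exactly the lobe where it is bounded for a single edge. The geometry of this lobe determines all the rates below.

We make the following contributions.

- We prove the complex bound for all trigger families of order $h$. It gives explicit reconstruction weights that do not depend on the number or arrangement of the triggers (Theorems 1 and 2).
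- We determine the test size needed for one target up to absolute constants, for $16\le\log(1/\Delta)\le k$. Well above this size, we determine the exact exponent of the sample complexity as $\Delta\to0$ with $h$ and the confidence fixed (Theorems 3 and 4, Corollary 1).
- In the same range of margins, we determine the cost of certifying every combination of at most $k$ components, up to absolute constants in the exponent. Nonadaptive local tests attain it (Theorem 5).

## 2 RELATED WORK

Interaction models for language model behavior assume sparse or low degree expansions (Kang et al., 2025). Under a degree bound, Anonymous (2026) studies one unmeasured target, and van Doornmalen et al. (2026) determine the cost of uniform estimation. We keep the observation model and the decision problem of the former. Our set functions can have full degree and exponentially many nonzero coefficients.

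Approximate inclusion–exclusion estimates the probability of a union from its small intersections (Linial & Nisan, 1990; Kahn et al., 1996; Sherstov, 2009). A recent preprint treats adaptive queries for this problem (arXiv:2612.23797). These works concern order one. Applying them to the events that individual triggers occur would require tests of size about $k^{h/2}$, which gives nothing for $h\ge2$.

Formulas in disjunctive normal form of width $h$ have approximating polynomials of degree $O(k^{h/(h+1)})$ (Ambainis, 2007; Childs & Eisenberg, 2005; Sherstov, 2018). This is the exponent we obtain, but those polynomials depend on the formula. Averaging them over tasks requires joint information about the triggers inside a test, which a mean reward does not reveal. We need one linear combination of test values that works for all monotone formulas at once.

Our steps in one complex variable follow earlier work on extrapolation. Moitra and Saks (2013) and Polyanskiy et al. (2017) analyze population recovery through bounded analytic functions and power series with summable coefficients. Brown and Grabovsky (2024) obtain an arcsine exponent for completely monotone functions, and our lower bound uses a function with the same growth as their extremal eigenfunctions. In those problems the domain of boundedness is immediate. Here it is the main thing to prove.

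Independence polynomials have zero free regions that depend on the maximum vertex degree (Scott & Sokal, 2005; Galvin et al., 2024; Bencs & Buys, 2023). Our inequality instead bounds the modulus and needs no degree restriction. Its proof preserves a property of multiaffine polynomials one edge at a time, in the spirit of Asano (1970). Fourier bounds derived from the switching lemma also control narrow formulas (Mansour, 1995), but they lose a constant factor in the width. Such a loss would change the exponents here.

## 3 TRIGGERS AND THE REUSE DECISION

Let $B=\{1,\dots,d\}$ be the set of background components. A *trigger family of order $h$* is a collection $H$ of nonempty subsets of $B$, each of size at most $h$. For a background $T\subseteq B$, let $g_H(T)=1$ if no member of $H$ is contained in $T$, and let $g_H(T)=0$ otherwise.

A task consists of a family $H$ and two rewards $r_0,r_1\in[0,1]$. It earns $r_0$ when no trigger is present and $r_1$ otherwise. Its triggers are conflicts if $r_0\ge r_1$ and repairs if $r_0\le r_1$. An arbitrary distribution over tasks defines a *system*
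$$
f(T)=\mathbb E\big[r_0\,g_H(T)+r_1(1-g_H(T))\big].\tag{1}
$$
We write $\mathcal T_h$ for the class of these systems. A system is *conflict only* if it has a representation with $r_0\ge r_1$ almost surely.

The class includes several familiar mechanisms. Let $x(T)=\sum_{1\le|R|\le h}w_R\mathbf 1\{R\subseteq T\}$ with arbitrary weights $w_R\ge0$. The noisy OR model $e^{-x(T)}$ is obtained by choosing triggers independently. The softmax selection probability $1/(1+x(T))=\int_0^\infty e^{-t}e^{-tx(T)}dt$ is a mixture of such models. Mixtures of either kind over tasks remain in $\mathcal T_h$.

A query at $T$ returns a fresh independent reward in $[0,1]$ with mean $f(T)$. Fix a target $U$ of size $k$, and suppose that $|f(U)-\frac12|\ge\Delta$. Let $N$ be the least worst case expected number of observations with which an adaptive procedure, querying only sets of size at most $m$, finds the correct side with probability at least $1-\delta$. Throughout, $0<\delta\le1/4$ and logarithms are natural. Our upper bounds estimate $f(U)$, so they apply to any decision boundary. Our lower bounds use Bernoulli rewards.

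The results are expressed through
$$
\Lambda=\log\frac1\Delta,\qquad m_*=k^{\frac h{h+1}}\Lambda^{\frac1{h+1}},\qquad \sigma(a)=\frac{\pi}{2\arcsin\frac a{2-a}}\quad(0<a\le1).\tag{2}
$$
Since $b\le\arcsin b\le\pi b/2$ on $[0,1]$, we have $1/a\le\sigma(a)\le\pi/a$.

## 4 A COMPLEX BOUND AND A STABLE RECONSTRUCTION

We first bound the response of a task to a random background. We then turn that bound into a recovery formula.

### 4.1 A single trigger is extremal

If component $i$ is present independently with probability $z_i$, the probability that no trigger is present is
$$
G_H(z)=\sum_{T\subseteq B}g_H(T)\prod_{i\in T}z_i\prod_{i\notin T}(1-z_i).
$$
This polynomial is defined for complex $z$. Using the principal root, set
$$
\Omega_h=\{(1-\zeta)^{1/h}:|\zeta|\le1\}.
$$
The region contains $[0,1]$ and has an opening of angle $\pi/h$ at the origin.

**Theorem 1** (Complex trigger bound). *For every trigger family $H$ of order $h$,*
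$$
|G_H(z)|\le1\qquad\text{for all }z_1,\dots,z_d\in\Omega_h.\tag{3}
$$

The region is sharp. One trigger of size $h$, evaluated at equal coordinates, gives $1-z^h$. This has modulus one on the boundary of $\Omega_h$ and larger modulus at points arbitrarily near every boundary point.

The proof shows that adding a trigger cannot increase the supremum over $\Omega_h^d$. After the variables are inverted, the new polynomial is an integral of restrictions of the old one along a path. The coordinates of the path can be timed so that the bound on the integrand is an exact derivative. Appendix A.1 gives the argument.

### 4.2 Weights that work for every system

Fix $p,\epsilon\in(0,1)$ and put
$$
b=\frac{p^h}{2-p^h},\quad\theta=\arcsin b,\quad\sigma=\sigma(p^h)=\frac{\pi}{2\theta},\quad\nu=\frac1\theta\log\frac1\epsilon,\quad W=\frac{\epsilon^{1-\sigma}}\sigma.
$$
Let $Y$ have density $K$, and define an inclusion probability $q(Y)\le p$, where
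$$
K(y)=\frac{\sin2\theta}{2\theta(\cosh2y+\cos2\theta)},\qquad q(y)=\Big(\frac{2b}{b+\cosh y}\Big)^{1/h}.
$$
For $T\subseteq U$, set
$$
\lambda_U(T)=W\,\mathbb E\big[\cos(\nu Y)\,q(Y)^{|T|}(1-q(Y))^{|U|-|T|}\big],\tag{4}
$$
and set $\lambda_U(T)=0$ otherwise.

**Theorem 2** (Universal local reconstruction). *Suppose that*
$$
\mathbb P\big(\mathrm{Bin}(k,p)>m\big)\le\epsilon^{\sigma(p^h)}.\tag{5}
$$
*Then every $f\in\mathcal T_h$ and every $U$ with $|U|\le k$ satisfy*
$$
\Big|f(U)-\sum_{|T|\le m}\lambda_U(T)f(T)\Big|\le3\epsilon.\tag{6}
$$
*The weights obey $\sum_T|\lambda_U(T)|\le W$ and $|\lambda_U(T)|\le Wp^{|T|}$. If $\Delta\le1/5$ and $11m_*\le m<k$, then (5) holds with $p=m/(2k)$ and $\epsilon=\Delta/5$.*

The formula describes a simple experiment. Draw $Y$, include each element of $U$ with probability $q(Y)$, and multiply the observed reward by $W\cos(\nu Y)$. If the sampled set has more than $m$ elements, record zero without running the test. The amplification $W$ does not depend on $k$ or on the number of triggers.

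## 5 THE REACH AND STATISTICAL COST OF LOCAL TESTS

Tests that are too small leave the target undetermined even when their means are known exactly. We locate this threshold and then give the cost above it.

### 5.1 How large the tests must be

**Theorem 3** (Identification threshold). *Let $h\ge1$ and $1\le m<k$.*

*(a) If $\Delta\le1/5$ and $m\ge11m_*$, the values of $f\in\mathcal T_h$ on sets of size at most $m$ determine $f(U)$ to within $3\Delta/5$.*

*(b) If $16\le\Lambda\le k$ and $m\le m_*/4$, two conflict only systems agree on every set of size at most $m$ and have target values $\frac12+\Delta$ and $\frac12-\Delta$. In particular, $N=\infty$.*

*(c) For each $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$, with the following property. If $m\le ck^{h/(h+1)}$, two conflict only systems agree on every set of size at most $m$ and have target values at least $1-\eta$ and at most $\eta$.*

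Parts (a) and (c) give the threshold $\Theta(k^{h/(h+1)})$ at every fixed margin below $1/2$, with constants independent of $h$. When $11m_*\ge k$, the upper bound is met by testing the target itself.

For pairwise conflicts, tests of size about $k^{2/3}$ are therefore needed and suffice. Much smaller tests cannot distinguish a system that almost always succeeds at the target from one that almost always fails. Under the quadratic model of Anonymous (2026), tests of size two suffice.

### 5.2 The exact sample exponent

**Theorem 4** (Matching sample bounds). *Let $h\ge1$ and $1\le m<k$.*

*(a) If $\Lambda\ge16$, then, already for conflict only systems,*
$$
N\ge\Big(\frac1{128\Lambda\Delta}\Big)^{2\sigma((m/k)^h)}\log\frac1\delta.\tag{7}
$$

*(b) If $\Delta\le1/5$ and $p$ satisfies (5) with $\epsilon=\Delta/5$, a nonadaptive procedure estimates $f(U)$ with error less than $\Delta$, with probability at least $1-\delta$, from at most*
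$$
\Big\lceil\Big(\frac5\Delta\Big)^{2\sigma(p^h)}\log\frac1\delta\Big\rceil\tag{8}
$$
*observations on sets of size at most $m$.*

**Corollary 1** (Exact exponent). *Fix $h$ and $\delta$. If $\Delta\to0$, $m<k$, and $m/m_*\to\infty$, then*
$$
\log N=(1+o(1))\,\frac{\pi}{\arcsin\frac a{2-a}}\,\log\frac1\Delta,\qquad a=(m/k)^h.
$$

For pairwise conflicts, the exponent of $1/\Delta$ is about $4.2$ when $m=0.9k$ and about $21.9$ when $m=k/2$. It tends to $2$ as $m/k\to1$, and it is asymptotic to $2\pi(k/m)^h$ as $m/k\to0$. At a fixed small margin and above the identification threshold, a budget of $n$ observations thus reaches targets about $(\log n)^{1/h}$ times as large as the tests.

The lower bounds use tasks with a random number of independently placed triggers. Their success rates are power series in $1-(|T|/k)^h$, the same variable that maps $\Omega_h$ onto the unit disc. This is why the two exponents agree.

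## 6 CERTIFYING EVERY BACKGROUND

### 6.1 The cost of a simultaneous certificate

Let $\mathcal D=\{U\subseteq B:|U|\le k\}$, where $k\le d$. The evaluator must approve if $f\ge\frac12+\Delta$ throughout $\mathcal D$, and must reject if $f(U)\le\frac12-\Delta$ for some $U\in\mathcal D$. Let $N_{\rm all}$ be the least worst case expected number of observations needed to do so over $\mathcal T_h$ with error probability at most $\delta$. Queries may now be adaptive and of any size.

**Theorem 5** (Simultaneous certification). *There is an absolute constant $C$ such that, for all $h\ge1$ and $16\le\Lambda\le k\le d$,*
$$
\frac12\Big(\frac{ed}k\Big)^{m_*/16}\log\frac1\delta\ \le\ N_{\rm all}\ \le\ \Big(\frac{ed}k\Big)^{Cm_*}\log\frac1\delta.\tag{9}
$$
*The upper bound is attained by nonadaptive tests of size at most $\lceil11m_*\rceil$. With probability at least $1-\delta$, they estimate every $f(U)$, $U\in\mathcal D$, with error less than $\Delta$.*

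For fixed $h$, small fixed $\Delta$, and fixed $\delta$, all $2^d$ backgrounds can be certified with $\exp(\Theta(d^{h/(h+1)}))$ observations. Permission to test the deployment backgrounds themselves does not improve this order. Unlike the earlier lower bounds, this one uses both conflicts and repairs.

### 6.2 Calling rules and structural error

The calling rule of Anonymous (2026) is valid when three contrasts lie on prescribed sides of a calling cost. Each contrast has the form $v-v'$, where $v$ and $v'$ are mean rewards under two role conditions. One reward from each condition gives a $[0,1]$ valued observation of $f=(1+v-v')/2$.

It suffices to assume that these three functions lie in $\mathcal T_h$, so a common baseline may be arbitrary. The assumption holds in particular when all role conditions lie in $\mathcal T_h$, because the class is convex and closed under $f\mapsto1-f$. Theorem 5, applied with $\delta/3$, gives simultaneous intervals of radius $2\Delta$ for all gaps. The evaluator approves if all intervals are positive, returns a witness if one is negative, and otherwise reports insufficient evidence.

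The reconstruction tolerates some departures from the model. Suppose that $f$ is within $\eta$ of a member of $\mathcal T_h$ on the tests and the target. Then (6) gains an error of at most $(1+W)\eta$.

Suppose instead that the reward of a task is an arbitrary $[0,1]$ valued function of $s$ indicators $g_{H_1},\dots,g_{H_s}$, as when a repair overrides a conflict. Expand it using $g_Hg_{H'}=g_{H\cup H'}$. The coefficients have absolute sum at most $3^s$, so the proof of Theorem 2 gives (6) with error $(3^s+1)\epsilon$.

## 7 DISCUSSION AND CONCLUSION

Local certification does not require effects to add. It is enough that each change in outcome has a small trigger, however many triggers there are and however they overlap. The price is that tests must grow with the target, and that the sample exponent grows as $(k/m)^h$. Theorems 3–5 show that both costs are unavoidable in this model.

The results have three limits. First, a trigger is a set of components that are present. If absences could act as triggers, a task could require every element of $U$, and no smaller test would reveal it. Second, the lower bounds concern fresh independent rewards. An evaluator who can replay one deterministic task across backgrounds has more information. Third, we report no experiments and do not claim that any particular language model has small triggers.

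## A PROOFS OF THE MAIN RESULTS

### A.1 Proof of Theorem 1

The following lemma accounts for the addition of one trigger.

**Lemma 1.** *Let $F$ be a polynomial in $h$ variables that is affine in each variable. If $|F|\le1$ on $\Omega_h^h$, then*
$$
|F(z)-z_1\cdots z_h\,F(1,\dots,1)|\le1\qquad\text{on }\Omega_h^h.
$$

*Proof.* Write $z_i=(1-\zeta_i)^{1/h}$. By the maximum principle in each $\zeta_i$, and by continuity, it suffices to treat $|\zeta_i|=1$ with $\zeta_i\ne1$. Then $A_i=z_i^{-h}=1/(1-\zeta_i)$ has real part $1/2$, so $|A_i-1|=|A_i|$.

We first choose the paths. Let $\xi_i$ be the point at distance $\rho_i\in[0,|A_i|]$ from $1$ on the segment from $1$ to $A_i$. Then
$$
|\xi_i|^2=1-\frac{\rho_i}{|A_i|}+\rho_i^2,\qquad \frac{d}{d\rho_i}\frac{\rho_i}{|\xi_i|}=\frac{1-\rho_i/(2|A_i|)}{|\xi_i|^3}>0.
$$
The ratio $\rho_i/|\xi_i|$ therefore increases smoothly from $0$ to $1$. We use it as a common time parameter $t\in[0,1]$ for all $h$ segments. Thus
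$$
\rho_i(t)=t\,|\xi_i(t)|,\qquad|\xi_i'(t)|=\rho_i'(t).\tag{10}
$$
Put $y_i(t)=\xi_i(t)^{1/h}$, using the principal root. Since $|1-1/\xi_i|=t\le1$, we have $1/y_i(t)\in\Omega_h$. Also $y_i(0)=1$ and $y_i(1)=1/z_i$.

Now define the polynomial
$$
\widetilde F(y)=y_1\cdots y_h\,F(1/y_1,\dots,1/y_h).
$$
Because $F$ is affine in its $i$th variable, $\partial_i\widetilde F(y)$ equals $\prod_{j\ne i}y_j$ times the value of $F$ with $0$ in coordinate $i$ and $1/y_j$ in each other coordinate $j$. Since $0\in\Omega_h$, we get $|\partial_i\widetilde F|\le\prod_{j\ne i}|y_j|$ along the path. For $t>0$, (10) gives
$$
\Big|\frac d{dt}\widetilde F(y(t))\Big|\le\sum_i\frac{|y_i'|}{|y_i|}\prod_j|y_j|
=\sum_i\frac{t\rho_i'}{h\rho_i}\cdot\frac1t\prod_j\rho_j^{1/h}
=\frac d{dt}\prod_j\rho_j^{1/h}.
$$
Integrating over $[0,1]$ yields
$$
\Big|\frac{F(z)}{z_1\cdots z_h}-F(1,\dots,1)\Big|\le\prod_j|A_j|^{1/h}=\frac1{|z_1\cdots z_h|}.
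$$
Multiplying by $|z_1\cdots z_h|$ proves the lemma. ∎

We prove the theorem by induction on $|H|$. The empty family has $G_H=1$. Adding a trigger $R$ replaces $g_H(T)$ by $g_H(T)-g_H(T)\mathbf 1\{R\subseteq T\}$, so
$$
G_{H\cup\{R\}}(z)=G_H(z)-\Big(\prod_{i\in R}z_i\Big)\,G_H(z)\big|_{z_i=1\text{ for }i\in R}.
$$
Fix the coordinates outside $R$ in $\Omega_h$ and apply Lemma 1 to those in $R$. If $|R|<h$, add unused variables and evaluate them at $1\in\Omega_h$. ∎

### A.2 Proof of Theorem 2

Define
$$
\Phi(z)=\sum_{T\subseteq U}f(T)z^{|T|}(1-z)^{|U|-|T|},
$$
so that $\Phi(1)=f(U)$. A single task contributes $r_1+(r_0-r_1)G_H$, evaluated at $z$ on $U$ and at $0$ elsewhere. Theorem 1 gives $|\Phi|\le2$ on $\Omega_h$.

On the strip $0\le\operatorname{Re}w\le\pi/2$ we have $\operatorname{Re}\sin w\ge0$. Hence
$$
z(w)=\Big(1-\frac{\sin w-b}{\sin w+b}\Big)^{1/h}\in\Omega_h,\qquad z(\theta)=1,\qquad z(\pi/2+iy)=q(y).
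$$
The function $J(w)=e^{\nu(w-\theta)}\Phi(z(w))$ is bounded and continuous on the strip and holomorphic in its interior. It satisfies
$$
J(\theta)=f(U),\qquad|J(iy)|\le2\epsilon,\qquad J(\pi/2+iy)=\epsilon^{1-\sigma}e^{i\nu y}\Phi(q(y)).
$$

Map the strip to the upper half plane by $w\mapsto e^{2iw}$ and apply the Poisson formula. It expresses $J(\theta)$ as an average of boundary values. The averaging measure has mass $2\theta/\pi=1/\sigma$ on the right boundary, where its density is
$$
\frac1\pi\,\frac{\sin2\theta}{\cosh2y+\cos2\theta}=\frac{K(y)}\sigma.
$$
The left boundary contributes at most $2\epsilon$ in modulus. Taking real parts gives
$$
\Big|f(U)-\sum_T\lambda_U(T)f(T)\Big|=\big|f(U)-W\,\mathbb E[\cos(\nu Y)\Phi(q(Y))]\big|\le2\epsilon.
$$

Since $q(y)\le q(0)=p$, the two bounds on the weights follow from (4). For the same reason, (5) implies
$$
\sum_{|T|>m}|\lambda_U(T)|\le W\,\mathbb P(\mathrm{Bin}(k,p)>m)\le\epsilon.
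$$
This proves (6).

For the last assertion, we use the Chernoff bound
$$
\mathbb P\big(\mathrm{Bin}(k,(1-\eta)m/k)>m\big)\le e^{m(\eta+\log(1-\eta))}\le e^{-\eta^2m/2}\qquad(0<\eta<1).\tag{11}
$$
Take $\eta=1/2$, so that $p=m/(2k)$. For $\epsilon=\Delta/5$ and $\Delta\le1/5$, we have $\log(1/\epsilon)\le2\Lambda$. If $m\ge11m_*$, then
$$
\sigma(p^h)\log\frac1\epsilon\le2\pi\Big(\frac{2k}m\Big)^h\Lambda=\pi m\Big(\frac{2m_*}m\Big)^{h+1}\le\frac{4\pi}{121}m\le\frac m8.\tag{12}
$$
Together, (11) and (12) give (5). ∎

### A.3 Systems that local tests cannot separate

For a set function $\psi$, let $\|\psi\|$ be the least value of $\sum_H|c_H|$ over representations $\psi=\sum_Hc_Hg_H$ by families of order $h$. Clearly $|\psi(T)|\le\|\psi\|$. For a real power series $\phi(\zeta)=\sum_jc_j\zeta^j$, let $\|\phi\|_A=\sum_j|c_j|$. The latter norm is submultiplicative.

Three constructions will be used repeatedly.

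*From power series to set functions.* Draw $j$ independent triggers, each the set of values taken by $h$ independent uniform elements of $U$. Then $\mathbb Eg_H(T)=(1-(|T\cap U|/k)^h)^j$. Consequently,
$$
\phi^U(T):=\phi\big(1-(|T\cap U|/k)^h\big)\quad\text{satisfies}\quad\|\phi^U\|\le\|\phi\|_A,\quad\phi^U(U)=\phi(0).\tag{13}
$$
When $|T|\le m$, the argument of $\phi$ lies in $[1-(m/k)^h,1]$.

*Exact correction.* Let $m\ge1$ and $|u_0|,\dots,|u_m|\le\eta$. There is a set function $\chi$ with
$$
\chi(T)=u_{|T\cap U|}\ \text{ for }|T|\le m,\qquad\|\chi\|\le(4e)^m\eta.\tag{14}
$$
To see this, make each singleton of $U$ a trigger independently with probability $1-x$. This shows that $x^{|T\cap U|}$ has norm at most one for $x\in[0,1]$. Let $\sum_j\Pi_{ij}x^j$ be the Lagrange basis polynomials for the nodes $x_i=i/m$, $0\le i\le m$. Put $w_i=\sum_j\Pi_{ij}u_j$ and $\chi(T)=\sum_iw_ix_i^{|T\cap U|}$. Interpolation gives $\sum_iw_ix_i^j=u_j$ for $j\le m$. Moreover,
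$$
\sum_{i,j}|\Pi_{ij}|\le\sum_i\frac{2^mm^m}{i!\,(m-i)!}=\frac{(4m)^m}{m!}\le(4e)^m.
$$

*From set functions to systems.* Suppose $\psi=\sum c_Hg_H$ with $\sum|c_H|\le1$, and let $c_H^\pm$ denote positive and negative parts. Define
$$
f_\pm=c_0+\frac14\sum_Hc_H^\pm g_H,\qquad c_0=\frac12-\frac18\sum_H|c_H|g_H(U).
$$
These systems are conflict only. Indeed, choose $H$ with probability $c_H^\pm$ and use $(r_0,r_1)=(c_0+\frac14,c_0)$, and use the constant reward $c_0$ with the remaining probability. Their values lie in $[3/8,3/4]$, and
$$
f_+-f_-=\frac\psi4,\qquad f_\pm(U)=\frac12\pm\frac{\psi(U)}8.\tag{15}
$$

It remains to find a suitable power series.

**Lemma 2.** *For $a\in(0,1)$ and $\ell>0$, there is a real power series $\phi$ with*
$$
\|\phi-(1-\zeta)^2\|_A\le12\ell,\qquad\phi(0)\ge e^{-\ell},\qquad|\phi|\le2e^{-\sigma(a)\ell}\ \text{ on }[1-a,1].
$$

*Proof.* Put $b=a/(2-a)$, $\theta=\arcsin b$, and $\nu=\ell/\theta$. The cosine maps the strip $|\operatorname{Re}u|<\pi/2$ onto the right half plane and identifies only $u$ with $-u$. Therefore
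$$
\Gamma(\cos u)=\frac{\cosh(\nu u)}{\cosh(\nu\pi/2)}
$$
defines a holomorphic function on that half plane. It is real on the positive axis and satisfies $|\Gamma|\le1$.

We also have $|\Gamma'|\le\nu$. Indeed, $\sinh(\nu u)/\sin u$ is holomorphic on the closed strip and tends to zero at infinity. Its modulus is at most $\cosh(\nu\pi/2)$ on the boundary, hence also inside.

Since $b=\cos(\pi/2-\theta)$ and $|(\log\cosh)'|\le1$, we have $\Gamma(b)\ge e^{-\nu\theta}=e^{-\ell}$. Real $x\ge1$ correspond to imaginary $u$. At such points $|\Gamma(x)|\le1/\cosh(\nu\pi/2)\le2e^{-\sigma(a)\ell}$.

On the open unit disc, set
$$
D(\zeta)=\Gamma\Big(b\,\frac{1+\zeta}{1-\zeta}\Big),\qquad\phi(\zeta)=(1-\zeta)^2D(\zeta).
$$
Then $\phi(0)=\Gamma(b)$. For $\zeta\in[1-a,1)$, the argument of $\Gamma$ is at least one, which gives the stated bound on that interval.

Because $\nu b\le\ell$,
$$
|D'(\zeta)|\le\frac{2\ell}{|1-\zeta|^2},\qquad|D(\zeta)-D(0)|\le\frac{2\ell}{|1-\zeta|}.
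$$
Thus $\phi-D(0)(1-\zeta)^2=\sum_{j\ge1}a_j\zeta^j$ has derivative bounded by $6\ell$. Parseval's identity gives $\sum j^2a_j^2\le36\ell^2$, and Cauchy–Schwarz gives $\sum|a_j|\le6\ell\pi/\sqrt6\le8\ell$. Also $\|(1-D(0))(1-\zeta)^2\|_A\le4\ell$. This proves the norm bound. The series is therefore continuous on the closed disc, which covers $\zeta=1$. ∎

**Lemma 3.** *Suppose $\Lambda\ge16$, $1\le m\le k/2$, and $k^h\Lambda\ge16m^{h+1}$. There is a set function $\psi$ with $\|\psi\|\le1$, $\psi(U)=8\Delta$, and $\psi(T)=0$ whenever $|T|\le m$.*

*Proof.* Apply Lemma 2 with $a=(m/k)^h$ and $\ell=\Lambda/2$. Then $\|\phi\|_A\le4+12\ell\le16\ell$. Since $\sigma=\sigma(a)\ge(k/m)^h\ge2$, we have $(\sigma-1)\ell\ge\sigma\Lambda/4\ge4m$.

By (14), some $\chi$ agrees with $\phi^U$ on all sets of size at most $m$ and satisfies
$$
\|\chi\|\le2(4e)^me^{-\sigma\ell}\le2(4e^{-3})^me^{-\ell}\le e^{-\ell}/2.
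$$
The difference $\phi^U-\chi$ vanishes on those sets, has norm at most $17\ell$, and is at least $e^{-\ell}/2$ at $U$. After division by $17\ell$, its target value is at least $\sqrt\Delta/(17\Lambda)$. This is at least $8\Delta$, because $e^{\Lambda/2}\ge136\Lambda$ for $\Lambda\ge16$. Scaling down completes the proof. ∎

### A.4 Proof of Theorem 3

Part (a) is (6) with $\epsilon=\Delta/5$.

For part (b), $\Lambda\le k$ gives $m_*\le k$. Hence $m\le m_*/4$ implies the hypotheses of Lemma 3, and (15) gives the two systems. With Bernoulli rewards, every allowed procedure has the same transcript law under both, so none is reliable.

For part (c), put $s=\eta/15$. Apply Lemma 2 with $\ell=s^2$ and $a=(m/k)^h$, and let $\phi_1=\phi/(1-(1-s)\zeta)$. We have
$$
\phi_1-(1-\zeta)=\frac{\phi-(1-\zeta)^2}{1-(1-s)\zeta}-s\zeta\,\frac{1-\zeta}{1-(1-s)\zeta}.
$$
The series $1/(1-(1-s)\zeta)$ has norm $1/s$, and the last fraction has norm $2$. Hence $\|\phi_1-(1-\zeta)\|_A\le14s$.

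If $m\le ck^{h/(h+1)}$ with $c<1$, then $\sigma(a)\ge(k/m)^h\ge m/c^2$. By (14), the values of $\phi_1^U$ on sets of size at most $m$ are matched by a function $\chi$ with
$$
\|\chi\|\le\frac2s\big(4e\cdot e^{-s^2/c^2}\big)^m.
$$
This is at most $s$ when $c$ is small enough in terms of $\eta$. Writing $\zeta^U(T)=1-(|T\cap U|/k)^h$, we obtain
$$
\phi_1^U-\chi=1-\zeta^U+\sum_Hc_Hg_H,\qquad\sum_H|c_H|\le15s=\eta,
$$
and the left side vanishes on all allowed tests. The functions
$$
f_+=\frac{1+\sum c_H^+g_H}{1+\eta},\qquad f_-=\frac{\zeta^U+\sum c_H^-g_H}{1+\eta}
$$
therefore agree on those tests. Each is a nonnegative combination of functions $g_H$ with total weight at most one, so each is a conflict only system. Finally, $f_+(U)\ge1-\eta$ and $f_-(U)\le\eta$. ∎

### A.5 Proof of Theorem 4

We use the standard change of measure inequality (Kaufmann et al., 2016, Lemma 1). Suppose a procedure stops almost surely and distinguishes Bernoulli systems $f$ and $f'$ with error at most $\delta$ under each. If $n_T$ counts its queries at $T$, then
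$$
\sum_T\mathbb E_f[n_T]\,\mathrm{kl}(f(T),f'(T))\ge\mathrm{kl}(1-\delta,\delta)\ge\frac14\log\frac1\delta.\tag{16}
$$
Here $\mathrm{kl}$ is the Bernoulli divergence, and the last step uses $\delta\le1/4$. We also use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

For part (a), let $\ell=\log(1/(128\Lambda\Delta))$, so that $1\le\ell\le\Lambda$. Apply Lemma 2 with $a=(m/k)^h$, and put $\psi=\phi^U/(16\ell)$. Then
$$
\|\psi\|\le1,\qquad\psi(U)\ge8\Delta,\qquad|\psi(T)|\le e^{-\sigma(a)\ell}/8\quad\text{for }|T|\le m.
$$
The systems in (15) lie on opposite sides of the boundary with margin at least $\Delta$. Their means differ by at most $e^{-\sigma(a)\ell}/32$ on each allowed test. Each observation therefore has divergence at most $e^{-2\sigma(a)\ell}/192$, and (16) gives (7).

For part (b), repeat the experiment described after Theorem 2 independently $n$ times. Each record lies in $[-W,W]$ and has mean $\sum_{|T|\le m}\lambda_U(T)f(T)$. By Hoeffding's inequality, the average deviates from this mean by at least $2\epsilon$ with probability at most
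$$
2\exp(-2n\epsilon^2/W^2)\le2\exp(-2n\epsilon^{2\sigma}).
$$
For the value of $n$ in (8), this is at most $2\delta^2\le\delta$. Outside that event, (6) makes the total error less than $5\epsilon=\Delta$. ∎

### A.6 Proof of Corollary 1

Since $\log(128\Lambda)=o(\Lambda)$, (7) gives $\log N\ge(2-o(1))\sigma(a)\Lambda$.

For the upper bound, fix $\eta\in(0,1)$ and take $p=(1-\eta)m/k$. Then
$$
\sigma(p^h)\log\frac5\Delta\le2\pi(1-\eta)^{-h}\,m\,(m_*/m)^{h+1}=o(m).
$$
By (11), condition (5) eventually holds. Hence (8) gives $\log N\le(2+o(1))\sigma((1-\eta)^ha)\Lambda$.

The function $a\sigma(a)$ extends to a positive continuous function on $[0,1]$. Thus $\sigma((1-\eta)^ha)/\sigma(a)\to1$ as $\eta\to0$, uniformly in $a$. Letting $\eta\to0$ finishes the proof. ∎

### A.7 Proof of Theorem 5

The hypotheses imply $\Lambda\le m_*\le k\le m_*^2$. Also $|\mathcal D|\le(ed/k)^k$.

*Upper bound.* Let $m=\lceil11m_*\rceil$. If $m\ge k$, measure each member of $\mathcal D$ directly $\lceil\Delta^{-2}\log(|\mathcal D|/\delta)\rceil$ times. Hoeffding's inequality gives the required accuracy. The total is within (9), because $k\le12m_*$ and $\Lambda\le m_*$.

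Otherwise, take $p=m/(2k)$ and $\epsilon=\Delta/5$ in Theorem 2. By (12), $W/\epsilon\le e^{m/8}$. Put
$$
Z=\sum_{T\subseteq B,\,|T|\le m}p^{|T|}\le\Big(\frac dk\Big)^m\Big(1+\frac{pk}d\Big)^d\le\Big(\frac dk\Big)^me^{m/2}.
$$
Draw a set $T$ of size at most $m$ with probability $p^{|T|}/Z$ and observe its reward. For each $U\in\mathcal D$, multiply this same reward by $Zp^{-|T|}\lambda_U(T)$. The product lies in $[-WZ,WZ]$, and its mean is within $3\epsilon$ of $f(U)$.

By Hoeffding's inequality and a union bound, averaging
$$
n=\Big\lceil(WZ/\epsilon)^2\log\frac{|\mathcal D|}\delta\Big\rceil\le\Big\lceil\Big(\frac{ed}k\Big)^{2m}\Big(k\log\frac{ed}k+\log\frac1\delta\Big)\Big\rceil
$$
draws estimates all targets with error less than $\Delta$, with probability at least $1-\delta$. Since $k\le m_*^2$, this is within (9).

*Lower bound.* Put $k'=\lfloor k/3\rfloor\ge k/4$ and $m=\lfloor m_*/16\rfloor\ge1$. Then $m\le k'/2$, and
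$$
(k')^h\Lambda\ge4^{-h}m_*^{h+1}\ge16m^{h+1}.
$$
For each $V\subseteq B$ of size $k'$, apply Lemma 3 with target $V$. Multiply the resulting function by $\mathbf 1\{T\subseteq V\}$ and call the product $\psi_V$. This multiplication adds the singletons outside $V$ to every trigger family, so $\|\psi_V\|\le1$.

Define
$$
f_0=\frac12+\Delta,\qquad f_V=f_0-\frac14\psi_V.
$$
Both lie in $\mathcal T_h$. For $f_V$, write $\psi_V=\sum c_Hg_H$ with $\sum|c_H|\le1$. Choose $H$ with probability $|c_H|$ and use $r_1=\frac12+\Delta$ and $r_0=r_1-\frac14\operatorname{sign}c_H$. Use the constant reward $\frac12+\Delta$ with the remaining probability.

The system $f_0$ must be approved. The system $f_V$ must be rejected, since $f_V(V)=\frac12-\Delta$. Their means differ only at sets $T\subseteq V$ with $|T|>m$, and the divergence there is at most $1/2$.

For uniform $V$ and any fixed $T$ with $|T|>m$,
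$$
\mathbb P(T\subseteq V)\le(k'/d)^{m+1}\le(ed/k)^{-m_*/16}.
$$
Apply (16) to $f_0$ and $f_V$, and average over $V$. The query counts under $f_0$ do not depend on $V$, so
$$
\frac12\Big(\frac{ed}k\Big)^{-m_*/16}\sum_T\mathbb E_{f_0}[n_T]\ge\frac14\log\frac1\delta.
$$
This is the lower bound in (9). ∎
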